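# The Optimal Gradient Sampling Cost of Multi-Iteration Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlon, Espath, Holdorf, and Tempone showed that SGD-MICE reaches a squared gradient norm $tol$ on smooth, convex, gradient-dominated problems at an expected cost with leading term $O((V_*+\sigma^2\kappa^2L\Delta)/tol)$. Here $V_*$ is the gradient variance at a minimizer, $\sigma$ a relative noise level, $L$ the smoothness constant, $\kappa$ the condition number, and $\Delta$ the initial gap. We determine the optimal cost. Under a weaker noise assumption,
$$(1+\varepsilon)\,V_*/tol+O_\varepsilon\big(\sigma^2\sqrt\kappa\,\log(G^2/tol)\big)$$
gradient evaluations suffice for every $\varepsilon>0$, where $G$ bounds the initial gradient norm. No randomized algorithm improves the constant one in the first term or the order of the second, even with unlimited reuse of samples. We also obtain matching bounds without convexity, without gradient dominance, and without both. Finally, we give a dimension-free high-probability bound that needs only second moments.

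**AMS subject classifications:** 62L20 · 65K05 · 90C15 · 90C60

## 1 Introduction

We study how many stochastic gradients are needed to make the gradient of $F(x)=\mathbb E[f(x,\theta)]$ small. Averaging gradients at a minimizer $x^*$ to mean squared error $tol$ takes $V_*/tol$ samples, where $V_*=\mathbb E\|\nabla f(x^*,\theta)\|^2$. We ask how much more it costs to optimize.

Carlon, Espath, Holdorf, and Tempone [3] introduced MICE, a gradient estimator built from control variates along the optimization path. Their cost analysis assumes
$$\mathbb E\|\nabla f(x,\theta)-\nabla f(y,\theta)\|^2\le\sigma^2\|\nabla F(x)-\nabla F(y)\|^2\qquad\text{for all }x,y.\tag{1}$$
Let $F$ be convex and $L$-smooth, and let it satisfy the Polyak–Łojasiewicz (PL) inequality with constant $\mu=L/\kappa$. Their main result [3, Corollary 5] bounds the expected cost of reaching $\|\nabla F\|^2\le tol$ by
$$\frac{3\big(12\sigma\kappa\sqrt{L\Delta}+\sqrt{V_*}\big)^2}{tol}+O\Big(\kappa\log\frac{L\Delta}{tol}\Big).\tag{2}$$
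The sample sizes in that analysis use exact variances and gradient norms. With adaptive index sets, they observe a cost $O(\kappa/tol)$ in experiments.

Related bounds are known when $F$ is strongly convex and the noise is $\ell$-Lipschitz in mean square. ROOT-SGD, by Li et al. [14], costs $O(V_*/tol+(\kappa+\ell^2/\mu^2)\log(G^2/tol))$. Their refined analysis has leading constant one per sample, with two gradient evaluations for each sample. Jiang and Pananjady [8] obtain instance-dependent guarantees once the sample size exceeds roughly $\sqrt\kappa+\ell^2/\mu^2$. Condition (1) only gives $\ell\le\sigma L$, so both results leave a term $\sigma^2\kappa^2$.

Other noise models have also been studied. For convex objectives with bounded variance and one evaluation per sample, Allen-Zhu [1] and Foster et al. [5] reach $tol^{-1}$ up to logarithms, and a logarithm is necessary in that model [5]. For monotone inclusions, Lee and Kim [13] use variance reduction to obtain the optimal variance term, with a deterministic term also of order $tol^{-1}$. For non-convex objectives under mean-square smoothness, the optimal order is $tol^{-3/2}$ [2]. When $V_*=0$, (1) implies the strong growth condition, under which Vaswani, Bach, and Schmidt [18] prove accelerated rates for the function gap.

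We show that the minimax cost under (1) is
$$\Theta\big(V_*/tol+\sigma^2T\big),\tag{3}$$
with $T$ given in Table 1 for four classes of objectives. In the setting of (2), $T=\sqrt\kappa\log(G^2/tol)$, and the optimal coefficient of $1/tol$ is exactly $V_*$. It therefore depends on none of $\kappa$, $\sigma$, and $\Delta$. Our upper bounds use (1) only at $y=x^*$, while our lower bounds hold under the full condition.

Our method restarts an SVRG estimator [9] with growing batches, as in Frostig et al. [6]. Between restarts, the error of the large batch acts as a fixed linear perturbation of $F$. For convex $F$, we treat the perturbed problem by the recursive regularization of Allen-Zhu [1], in the accumulative form of Lan, Ouyang, and Zhang [11]. The key estimate is that the perturbation reaches the final gradient with a factor arbitrarily close to one. The remaining noise sums geometrically over the regularization levels, so inner batches of size $O(\sigma^2)$ suffice.

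### 1.1 Optimization of expectations and the sampling model

Write $g(x,\theta)=\nabla_xf(x,\theta)$ for $x\in\mathbb R^d$, and assume $\mathbb E[g(x,\theta)]=\nabla F(x)$. The set $X^*$ of minimizers is nonempty, the minimum is $F^*$, and the starting point is $\xi_0=0$.

An algorithm interacts with independent copies $\theta_1,\theta_2,\dots$ of $\theta$. In each query it selects a point $x$ and any index $i$, using earlier answers and its own randomness, and receives $g(x,\theta_i)$. Its *cost* is the number of queries.

We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 1.2 Paper outline

In §2, we state the noise assumption and bound the error of the estimator. In §3, we analyze one stage of the method (§3.1) and derive the total cost in mean square, in expectation (§3.2), and with high probability (§3.3). In §4, we prove the lower bounds, using functions constructed in Appendix A.

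## 2 The anchored gradient estimator

**Assumption 1** (Noise relative to a minimizer). There are $x^*\in X^*$ and $\sigma\ge1$ such that $V_*=\mathbb E\|g(x^*,\theta)\|^2<\infty$ and
$$\mathbb E\|g(x,\theta)-g(x^*,\theta)\|^2\le\sigma^2\|\nabla F(x)\|^2\qquad\text{for all }x.$$

This is (1) with $y=x^*$. Unlike (1), it requires no continuity of the noise away from $X^*$.

**Definition 1** (Anchored estimator). An *anchor* is a pair $(x,v)$ of vectors, and its *error* is $e=v-\nabla F(x)$. The anchored estimator with batch size $b$ is
$$\mathcal G_b(y)=v+\frac1b\sum_{i=1}^b\big(g(y,\theta_i)-g(x,\theta_i)\big).$$
Each call uses fresh samples and costs $2b$.

In the terminology of [3], this estimator has an index set with two elements.

**Lemma 1** (Estimator errors). *Under Assumption 1, the mean $v$ of $M$ fresh gradients at $x$ satisfies*
$$\|v-\nabla F(x)\|_{L^2}\le\big(\sqrt{V_*}+\sigma\|\nabla F(x)\|\big)/\sqrt M.\tag{4}$$
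*For a fixed anchor, $\mathcal G_b(y)$ has mean $\nabla F(y)+e$, and*
$$\mathbb E\|\mathcal G_b(y)-\nabla F(y)-e\|^2\le\frac{\sigma^2}{b}\big(\|\nabla F(y)\|+\|\nabla F(x)\|\big)^2.\tag{5}$$

*Proof.* Add and subtract $g(x^*,\theta)$ and use the triangle inequality in $L^2$. This bounds the second moments, and hence the variances, of $g(x,\theta)$ and $g(y,\theta)-g(x,\theta)$. Averaging divides the variance by the sample size. ∎

## 3 Convergence and gradient sampling cost analysis

**Assumption 2** (Smoothness). The gradient $\nabla F$ is $L$-Lipschitz.

Assumptions 1 and 2 hold throughout this section. We call $F$ *$\mu$-PL*, with $0<\mu\le L$, if $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$. By [10, Theorem 2 and its proof], this implies
$$\mu\operatorname{dist}(x,X^*)\le\|\nabla F(x)\|.\tag{6}$$

**Table 1.** The four classes, with $\kappa=L/\mu$. Class I is the setting of (2). The last two columns govern the cost of one stage and the total cost.

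| Class | Conditions | Stage factor $t(r)$ | Total factor $T$ |
|---|---|---|---|
| I | convex, $\mu$-PL, $\Vert\nabla F(0)\Vert\le G$ | $\sqrt\kappa$ | $\sqrt\kappa\log(G^2/tol)$ |
| II | $\mu$-PL, $\Vert\nabla F(0)\Vert\le G$ | $\kappa$ | $\kappa\log(G^2/tol)$ |
| III | convex, $\operatorname{dist}(0,X^*)\le R$, $G:=LR$ | $(G/r)^{1/2}$ | $(G^2/tol)^{1/4}$ |
| IV | $F(0)-F^*\le\Delta$, $G^2:=2L\Delta$ | $(G/r)^2$ | $G^2/tol$ |

In every class, $\|\nabla F(0)\|\le G$. We assume $0<tol\le G^2/4$. With $r_k=2^{-k}G$, we then have $t(r_k)\ge1$ and
$$\sum_{k\ge0:\ r_k\ge\sqrt{tol}}t(r_k)\le CT.\tag{7}$$

### 3.1 Convergence of one stage

In Propositions 1 and 2, we fix an anchor $(x,v)$ with error $e$, a starting point $z$, and $\gamma\in(0,1]$. The starting point need not equal $x$.

**Proposition 1** (Smooth problems). *Let $b=\lceil4\sigma^2/\gamma^2\rceil$, $y_0=z$, and $y_{i+1}=y_i-\mathcal G_b(y_i)/L$. If $y$ is drawn uniformly from $y_0,\dots,y_{m-1}$, then*
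$$\|\nabla F(y)\|_{L^2}\le(1+\gamma)\Big(\|e\|+\sqrt{2L(F(z)-F^*)/m}\Big)+\gamma\|\nabla F(x)\|.$$

*Proof.* Smoothness gives
$$2L\big(F(y_{i+1})-F(y_i)\big)\le-\|\nabla F(y_i)\|^2+\|\mathcal G_b(y_i)-\nabla F(y_i)\|^2.$$
Put $\beta=\gamma^2/2$. By (5), the last term has conditional mean at most $\|e\|^2+\beta\|\nabla F(y_i)\|^2+\beta\|\nabla F(x)\|^2$. Averaging over $i$ yields
$$(1-\beta)\,\mathbb E\|\nabla F(y)\|^2\le\|e\|^2+2L(F(z)-F^*)/m+\beta\|\nabla F(x)\|^2.$$
Use $1/(1-\beta)\le1+\gamma^2$ and $\beta/(1-\beta)\le\gamma^2$, and take square roots. ∎

For convex problems, we need the following variant of the accelerated analysis in [18].

**Lemma 2** (Acceleration with affine variance). *Let $\Phi$ be convex and $\Lambda$-smooth, with minimizer $p$. Starting from $a_0=u_0=z$, set*
$$y_i=\frac{i\,a_i+2u_i}{i+2},\qquad a_{i+1}=y_i-\frac{g_i}{2\Lambda},\qquad u_{i+1}=u_i-\frac{i+1}{8\Lambda}\,g_i.\tag{8}$$
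*Suppose that, given the past, $g_i$ has mean $\nabla\Phi(y_i)$ and second moment at most $2\|\nabla\Phi(y_i)\|^2+w^2$. Then*
$$\mathbb E[\Phi(a_m)]-\Phi(p)\le\frac{8\Lambda\|z-p\|^2}{m^2}+\frac{mw^2}{4\Lambda}.$$

*Proof.* Let $A_i=i(i+1)/(16\Lambda)$ and $\alpha_i=A_{i+1}-A_i=(i+1)/(8\Lambda)$. Then $\alpha_i^2\le A_{i+1}/(4\Lambda)$ and $\alpha_i(u_i-y_i)=A_i(y_i-a_i)$. Define
$$Q_i=A_i(\Phi(a_i)-\Phi(p))+\tfrac12\|u_i-p\|^2.$$
Writing $\mathbb E_i$ for the conditional expectation, we have
$$\mathbb E_i\Phi(a_{i+1})\le\Phi(y_i)-\frac{\|\nabla\Phi(y_i)\|^2}{2\Lambda}+\frac{\mathbb E_i\|g_i\|^2}{8\Lambda},$$
$$\tfrac12\mathbb E_i\|u_{i+1}-p\|^2\le\tfrac12\|u_i-p\|^2+\alpha_i\langle\nabla\Phi(y_i),p-u_i\rangle+A_{i+1}\frac{\mathbb E_i\|g_i\|^2}{8\Lambda}.$$
Since $\alpha_i(p-u_i)=A_i(a_i-y_i)+\alpha_i(p-y_i)$, convexity bounds the inner product term by $A_i\Phi(a_i)+\alpha_i\Phi(p)-A_{i+1}\Phi(y_i)$.

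Multiply the first inequality by $A_{i+1}$ and add the second. After inserting the second moment bound, the terms in $\|\nabla\Phi(y_i)\|^2$ cancel, leaving
$$\mathbb E_iQ_{i+1}\le Q_i+A_{i+1}w^2/(4\Lambda).$$
Sum over $i<m$ and divide by $A_m$. ∎

**Algorithm 1** (Anchored regularization with parameter $0<\lambda\le L$).

1. Set $z_0=z$, $\lambda_j=2^j\lambda$, $J=\min\{j\ge0:\lambda_j\ge L\}$, $\Lambda=3L$, and $b=\lceil2^{15}\sigma^2/\gamma^3\rceil$.
2. For $j=0,\dots,J$, run $m_j=\lceil32\gamma^{-1}\sqrt{\Lambda/\lambda_j}\,\rceil$ steps of (8) from $z_j$, with gradient estimates
$$\mathcal G_b(y)+\lambda(y-z_0)+\sum_{i=0}^{j-1}\lambda_i(y-z_{i+1}).$$
Set $z_{j+1}=a_{m_j}$.
3. Return $z_{J+1}$.

**Proposition 2** (Convex problems). *If $F$ is convex, Algorithm 1 costs at most $C\sigma^2\gamma^{-4}\sqrt{L/\lambda}$, and*
$$\|\nabla F(z_{J+1})\|_{L^2}\le(1+\gamma)\big(\|e\|+\lambda\operatorname{dist}(z,X^*)\big)+\gamma\|\nabla F(x)\|.$$

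*Proof.* The cost is $2b\sum_jm_j$, which is bounded by a geometric series. At level $j$, the estimates are unbiased for the gradient of
$$\Phi_j(y)=F(y)+\langle e,y\rangle+\frac\lambda2\|y-z_0\|^2+\sum_{i=0}^{j-1}\frac{\lambda_i}2\|y-z_{i+1}\|^2.$$
The Hessian of $\Phi_j-F$ is $\lambda_jI$, and $\lambda_j<2L$. Thus $\Phi_j$ is $\lambda_j$-strongly convex and $\Lambda$-smooth. Expanding the square and using the monotonicity of $\nabla F$ also gives
$$\|\nabla F(y)-\nabla F(y')\|\le\|\nabla\Phi_j(y)-\nabla\Phi_j(y')\|.\tag{9}$$
Let $p_j$ minimize $\Phi_j$, and define
$$\rho_{-1}=\|e\|+\lambda\operatorname{dist}(z,X^*),\qquad\rho_j=\lambda_j\|z_{j+1}-p_j\|\quad(0\le j\le J).$$

We first show that, on every sample path,
$$\|\nabla F(p_j)\|\le\sum_{i=-1}^{j-1}\rho_i,\qquad\lambda_j\|z_j-p_j\|\le2\rho_{j-1}.\tag{10}$$
Let $\bar x$ be the point of $X^*$ nearest to $z$. Then $\|\nabla\Phi_0(\bar x)\|\le\rho_{-1}$. Inequality (9) gives $\|\nabla F(p_0)\|\le\rho_{-1}$, and strong convexity gives $\lambda\|p_0-\bar x\|\le\rho_{-1}$. This proves (10) for $j=0$.

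For the induction step, $\nabla\Phi_{j+1}(p_j)=\lambda_j(p_j-z_{j+1})$, so (9) gives $\|\nabla F(p_{j+1})-\nabla F(p_j)\|\le\rho_j$. Adding the inequalities $\Phi_{j+1}(p_{j+1})\le\Phi_{j+1}(p_j)$ and $\Phi_j(p_j)\le\Phi_j(p_{j+1})$ gives $\|z_{j+1}-p_{j+1}\|\le\|z_{j+1}-p_j\|$. This proves (10).

Next we bound the noise. The quantity
$$W_j=\|\nabla F(x)\|+\sum_{i=-1}^{j-1}\rho_i$$
is determined before level $j$ begins. By (9) and (10),
$$\|\nabla F(y)\|+\|\nabla F(x)\|\le\|\nabla\Phi_j(y)\|+W_j.$$
By (5), the variance at level $j$ is therefore at most $2^{-14}\gamma^3(\|\nabla\Phi_j(y)\|^2+W_j^2)$. Hence Lemma 2 applies conditionally, with $w^2=2^{-14}\gamma^3W_j^2$.

Strong convexity gives $\rho_j^2\le2\lambda_j(\Phi_j(z_{j+1})-\Phi_j(p_j))$. Using (10) and $m_j\le33\gamma^{-1}\sqrt{\Lambda/\lambda_j}$, we obtain
$$\mathbb E[\rho_j^2\mid\text{past}]\le\frac{64\Lambda}{\lambda_jm_j^2}\rho_{j-1}^2+\frac{\lambda_jm_j}{2\Lambda}w^2\le\frac{\gamma^2}{16}\rho_{j-1}^2+\frac{17\gamma^2}{2^{14}}\sqrt{\frac{\lambda_j}{\Lambda}}\;W_j^2.$$
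Since $\lambda_j/\Lambda\le2^{j-J}$, it follows that
$$\|\rho_j\|_{L^2}\le\frac\gamma4\|\rho_{j-1}\|_{L^2}+\frac\gamma{28}\,2^{(j-J)/4}\|W_j\|_{L^2}.$$
In particular, $S=\sum_{j=0}^J\|\rho_j\|_{L^2}$ is finite. Summing over $j$ and using $\sum_{i\ge0}2^{-i/4}<7$ gives
$$S\le\frac\gamma4(\rho_{-1}+S)+\frac\gamma4\big(\|\nabla F(x)\|+\rho_{-1}+S\big).$$
Thus $S\le\gamma\rho_{-1}+\gamma\|\nabla F(x)\|$.

Finally, $L\le\lambda_J$ implies $\|\nabla F(z_{J+1})\|\le\|\nabla F(p_J)\|+\rho_J$. By (10), its $L^2$ norm is at most $\rho_{-1}+S$. ∎

**Definition 2** (Stage). Given an anchor $(x,v)$, $\gamma\in(0,1]$, and $r>0$, a *stage* runs the following procedure.

- Class I: Algorithm 1 with $z=x$ and $\lambda=\gamma\mu$.
- Class II: the method of Proposition 1 with $z=x$ and $m=\lceil\kappa/\gamma^2\rceil$.
- Class III: Algorithm 1 with $z=0$ and $\lambda=\gamma r/R$.
- Class IV: the method of Proposition 1 with $z=0$ and $m=\lceil G^2/(\gamma r)^2\rceil$.

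In classes III and IV we require $r\le G$. In classes I and II the stage does not use $r$.

**Corollary 1** (One stage). *A stage costs at most $C\gamma^{-9/2}\sigma^2t(r)$. If the anchor is random and $\|\nabla F(x)\|_{L^2}\le r$, the output $y$ satisfies*
$$\|\nabla F(y)\|_{L^2}\le(1+\gamma)\|e\|_{L^2}+3\gamma r.\tag{11}$$

*Proof.* Condition on the anchor. In classes I and II, the term added to $\|e\|$ in Propositions 1 and 2 is at most $\gamma\|\nabla F(x)\|$, by (6) and the PL inequality. In classes III and IV, it is at most $\gamma r$. The triangle inequality in $L^2$ gives (11). The cost follows by substituting $\lambda$ or $m$. ∎

### 3.2 Gradient sampling cost

**Theorem 1** (Upper bound). *Let $V\ge V_*$ and $\varepsilon\in(0,1]$. In each class of Table 1, there is an algorithm whose output satisfies $\mathbb E\|\nabla F(\hat\xi)\|^2\le tol$ and whose cost is at most*
$$(1+\varepsilon)\frac V{tol}+C\varepsilon^{-9}\sigma^2T.$$

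*Proof.* Fix $\eta\in(0,1/6]$. Let $r_k=2^{-k}G$, and let $K$ be the least $k\ge0$ with $r_k\le\sqrt{tol}/\eta$. Then $r_K\ge\sqrt{tol}$. For $k=0,\dots,K$, let $v_k$ be the mean of $M_k$ fresh gradients at $\xi_k$. Let $\xi_{k+1}$ be the output of a stage with anchor $(\xi_k,v_k)$ and parameters $\gamma_k,r_k$. Return $\hat\xi=\xi_{K+1}$.

For $k<K$, choose
$$\gamma_k=\tfrac1{10},\qquad M_k=\big\lceil64(\sqrt V/r_k+\sigma)^2\big\rceil.$$
If $\|\nabla F(\xi_k)\|_{L^2}\le r_k$, then (4) bounds the anchor error by $r_k/8$ in $L^2$. By (11),
$$\|\nabla F(\xi_{k+1})\|_{L^2}\le\big(\tfrac{11}{80}+\tfrac3{10}\big)r_k\le r_k/2.\tag{12}$$
By induction, $\|\nabla F(\xi_K)\|_{L^2}\le r_K$.

For the last stage, choose
$$\gamma_K=\eta^2,\qquad M_K=\left\lceil\Big(\frac{1+\eta^2}{1-3\eta}\Big)^2\Big(\sqrt{V/tol}+\frac\sigma\eta\Big)^2\right\rceil.$$
Then (4) and (11) give
$$\|\nabla F(\hat\xi)\|_{L^2}\le(1-3\eta)\sqrt{tol}+3\eta^2r_K\le\sqrt{tol}.$$

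It remains to count evaluations. Since $r_k>\sqrt{tol}/\eta$ for $k<K$,
$$\sum_{k<K}M_k\le C\eta^2V/tol+C\sigma^2K.$$
Young's inequality gives $M_K\le(1+C\eta)V/tol+C\eta^{-3}\sigma^2$. By (7) and Corollary 1, $K\le CT$ and the stages together cost at most $C\eta^{-9}\sigma^2T$. Take $\eta=c\varepsilon$. ∎

The bound (2) concerns the expected cost until an iterate first meets the tolerance. The next result uses that criterion.

**Corollary 2** (Expected cost without variance information). *In classes I and II, there is an algorithm that uses only $L,\mu,\sigma$ and has the following property. For every $tol\le G^2/4$, the expected cost until it generates an iterate with $\|\nabla F\|^2\le tol$ is at most $C(V_*/tol+\sigma^2T)$.*

*Proof.* Write $t$ for the constant $t(r)$. Perform independent runs $i=0,1,\dots$, each starting at $0$. Run $i$ has $K=2^i$ stages, with $\gamma=1/10$ and anchor batches
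$$M_k=\big\lceil128\sigma^2+4^{k+1-K}\,2^i\sigma^2t\big\rceil,\qquad0\le k<K.$$
It costs at most $C2^i\sigma^2t$. Put
$$\tau_i^2=\max\{4^{-K}G^2,\ 32V_*/(2^i\sigma^2t)\},\qquad r_k'=2^{K-k}\tau_i.$$
Then $r_0'\ge G$ and $M_k\ge64(\sqrt{V_*}/r_k'+\sigma)^2$. Applying (12) with $r'_k$ in place of $r_k$, the output of run $i$ has mean squared gradient at most $\tau_i^2$.

Let $i_0$ be the first index with $\tau_i^2\le tol/4$. Then $2^{i_0}\sigma^2t\le C(V_*/tol+\sigma^2T)$. By Markov's inequality, each run $i\ge i_0$ fails with probability at most $1/4$. The expected cost is therefore at most
$$C\sigma^2t\sum_{i\ge0}2^i4^{-(i-i_0)_+}\le C2^{i_0}\sigma^2t.\qquad∎$$

Taking $G^2=2L\Delta$ in class I replaces (2) by $O(V_*/tol+\sigma^2\sqrt\kappa\log(L\Delta/tol))$.

### 3.3 High-probability sampling cost

The high-probability cost in [3, Appendix D] assumes sub-Gaussian coordinates and contains a factor $d\log(d/\delta)$. We remove both by changing the anchor estimator.

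We use the following theorem of Lugosi and Mendelson [15]. For $\delta\in(0,1/2)$ and $M\ge C\log(1/\delta)$, there is an estimator of the mean from $M$ independent copies of a random vector with this property: for every distribution with covariance $\Sigma$, its error is at most
$$C\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)\big)/M}\tag{13}$$
with probability at least $1-\delta$.

**Corollary 3** (High-probability cost under second moments). *Let $V\ge V_*$, $\nu\ge\|\operatorname{Cov}g(x^*,\theta)\|$, and $\delta\in(0,1/2)$. In each class, there is an algorithm with $\mathbb P[\|\nabla F(\hat\xi)\|^2\le tol]\ge1-\delta$ and cost at most*
$$C\,\frac{V+\nu\log(1/\delta)}{tol}+C\sigma^2T\log^2(2T/\delta).$$

*Proof.* We repeat each stage and validate the candidates, as in Ghadimi and Lan [7]. Set $r_k=2^{-k}G$ and $K=\lceil\log_2(G/\sqrt{tol})\rceil$. For $k<K$, set $\delta_k=\delta/(5(K-k)^2)$ and $q_k=\lceil\log(1/\delta_k)\rceil$. Suppose that $\|\nabla F(\xi_k)\|\le r_k$.

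The covariance of $g(\xi_k,\theta)$ has trace at most $2V+2\sigma^2r_k^2$ and norm at most $2\nu+2\sigma^2r_k^2$. By (13), a batch of $C((V+\nu q_k)/r_k^2+\sigma^2q_k)$ samples gives an anchor $(\xi_k,v_k)$ with $\|e\|\le r_k/16$, except with probability $\delta_k$.

From this anchor, run $q_k$ independent stages with $\gamma=1/50$ and $r=r_k$. By (11), each output $y_i$ satisfies $\|\nabla F(y_i)\|_{L^2}\le r_k/8$ conditionally. Except with probability $4^{-q_k}\le\delta_k$, some output has $\|\nabla F(y_i)\|\le r_k/4$.

Estimate each $\nabla F(y_i)-\nabla F(\xi_k)$ from $C\sigma^2q_k$ fresh gradient differences, using (13) with failure probability $\delta_k/q_k$. Adding $v_k$ gives vectors $w_i$. Except with probability $\delta_k$, they all satisfy
$$\|w_i-\nabla F(y_i)\|\le\frac{r_k}{16}+\frac{\|\nabla F(y_i)\|+r_k}{50}.$$
Let $\xi_{k+1}$ be the candidate with the smallest $\|w_i\|$. Comparing it with a good candidate gives $0.98\|\nabla F(\xi_{k+1})\|\le0.42\,r_k$. Hence $\|\nabla F(\xi_{k+1})\|\le r_{k+1}$.

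Return $\xi_K$. The total failure probability is at most $3\sum_k\delta_k\le\delta$. Since $r_k\ge2^{K-1-k}\sqrt{tol}$, the terms $(V+\nu q_k)/r_k^2$ sum to at most $C(V+\nu\log(1/\delta))/tol$. The remaining cost is at most $C\sigma^2\sum_k(q_kt(r_k)+q_k^2)$. We conclude with (7) and $q_k\le C\log(2T/\delta)$. ∎

## 4 Lower bounds on the gradient sampling cost

We combine a direct sum construction, as in Lan and Zhou [12], with the random rotations of Woodworth and Srebro [19] and Carmon et al. [4].

For $z\in\mathbb R^D$, write $z^{[j]}=(z_1,\dots,z_j,0,\dots,0)$. Call $h$ an *$\omega$-chain* if, for each $j$, $h(z)=h(z^{[j]})$ whenever $|z_i|<\omega$ for all $i\ge j$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 3** (Hard functions). *There is a universal $L_0$ with the following property. For all integers $K,D\ge2$ and each of the two cases in (b), there are $\omega,R_0>0$, an $\omega$-chain $h$, and a function $\varphi$ such that*
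$$H_U(x)=\chi(\|x\|/R_0)\,h(U^\top x)+\varphi(\|x\|)$$
*satisfies the following for every $U\in\mathbb R^{d\times D}$ with orthonormal columns $u_1,\dots,u_D$.*

*(a) $H_U$ is $L_0$-smooth, attains its minimum, and has $\|\nabla H_U(0)\|\le1$.*

*(b) In the convex case, $H_U$ is $\frac1{K(K+1)}$-strongly convex. In the PL case, it is $\frac1{20K}$-PL.*

*(c) $\|\nabla H_U(x)\|\ge\frac14\exp(-D/K)$ whenever $|\langle u_D,x\rangle|<\omega$ or $\|x\|\ge2R_0$.*

The proof is in Appendix A.

**Theorem 2** (Lower bound). *Fix a class in Table 1, $\sigma\ge1$, and $V\ge0$. Assume $G^2/tol\ge C$ and, in classes I and II, $\kappa\ge C$. Let $n$ be a nonnegative integer with*
$$n<\max\Big\{\frac V{tol}-\frac V{G^2},\ c\,\sigma^2T\Big\}.$$
*Then there is $tol'>tol$ such that, for every $p<1$, the following holds in some dimension. For every randomized algorithm of cost $n$, the class contains a problem satisfying (1) and $V_*\le V$ on which, with probability at least $p$, the output and all query points have $\|\nabla F\|^2\ge tol'$.*

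*Proof.* Let $x_1,\dots,x_n$ be the query points and $x_{n+1}$ the output. We may number the samples in order of first use. We treat the two terms of the maximum separately.

*The sampling term.* Take
$$f(x,\theta)=\tfrac L2\|x\|^2-\langle\theta,x\rangle,\qquad\theta\sim\mathcal N(a,(V/d)I).$$
Then $\nabla F(x)=Lx-a$, $V_*=V$, and (1) holds. If $\|a\|\le G$, this problem belongs to the chosen class.

Suppose $n<V/tol-V/G^2$. Choose $P<G^2$ with $s^2:=(1/P+n/V)^{-1}>tol$, and choose $tol'\in(tol,s^2)$. Draw $a\sim\mathcal N(0,(P/d)I)$. Given $\theta_1,\dots,\theta_n$ and the algorithm's randomness, all the $x_i$ are fixed, and $a$ is Gaussian with covariance $(s^2/d)I$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence
$$\mathbb P[\|Lx_i-a\|^2<tol']\le\mathbb P[s^2\|Z\|^2/d<tol'],\qquad Z\sim\mathcal N(0,I_d).$$
The right side tends to zero as $d\to\infty$, and so does $\mathbb P[\|a\|>G]$. A union bound and averaging over $a$ give the claim.

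*The optimization term in classes I and II.* Use the convex case of Lemma 3 for class I and the PL case for class II. Let $B=\lfloor\sigma^2\rfloor$, and draw independent, uniformly distributed orthonormal frames $U_1,\dots,U_B$. For $x=(x^1,\dots,x^B)\in\mathbb R^{Bd}$ and $\theta$ uniform on $\{1,\dots,B\}$, set
$$f(x,\theta)=B\,H_{U_\theta}(x^\theta),\qquad F(x)=\sum_{l=1}^BH_{U_l}(x^l).$$
The blocks are orthogonal, so (1) holds with equality when $\sigma^2$ is replaced by $B$. Also, $V_*=0$ and $\|\nabla F(0)\|^2\le B$. The smoothness, strong convexity, and PL constants of the blocks pass to $F$.

Condition on the samples and the algorithm's randomness. Each query then concerns a single block. Consider an auxiliary run in which the $j$th query to a block is answered with $h(z)$ replaced by $h(z^{[j]})$, where $z^{[j]}=z$ for $j\ge D$. After that query, call the first $j$ columns of the block's frame *revealed*.

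In this run, $x_i$ is a function of the columns revealed earlier. Given those columns, each unrevealed column $u$ of $U_l$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. If $\|x_i^l\|<2R_0$, Chebyshev's inequality gives
$$\mathbb P\big[|\langle u,x_i^l\rangle|\ge\omega\ \big|\ \text{revealed columns}\big]\le\frac{4R_0^2}{\omega^2(d-D)}.$$
There are at most $(n+1)BD$ such events. For large $d$, none occurs with probability at least $p$.

When none occurs, the auxiliary and true runs coincide, by induction over the queries. Indeed, if the queried block has norm below $2R_0$, the chain property makes the two functions agree near the query point. Otherwise, the cutoff and its derivative vanish there.

If $n\le BD/2$, at least $B/2$ blocks never have their last column revealed. By (c),
$$\|\nabla F(x_i)\|^2\ge\frac B{32}\exp(-2D/K)\qquad\text{for all }i\le n+1.\tag{14}$$
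By averaging, some fixed choice of frames gives (14) with probability at least $p$.

Now replace $f(x,\theta)$ by $(L\zeta^2/L_0)f(x/\zeta,\theta)$, where $L\zeta/L_0=G/\sqrt B$. The objective becomes $L$-smooth, with initial gradient norm at most $G$. The right side of (14) becomes $G^2\exp(-2D/K)/32$.

Choose the largest $K$ with $L_0K(K+1)\le\kappa$ in class I, or with $20L_0K\le\kappa$ in class II. The problem then belongs to the class. Moreover, $K\ge2$, and $K\ge c\sqrt\kappa$ or $K\ge c\kappa$, respectively. For $G^2/tol\ge2^{12}$, choose
$$D=\Big\lfloor\frac K2\log\frac{G^2}{64\,tol}\Big\rfloor\ge\frac K8\log\frac{G^2}{tol}\ge2.$$
The claim follows with $tol'=2\,tol$, since $BD/2\ge c\sigma^2T$.

*The optimization term in classes III and IV.* Put $G'=64\sqrt{tol}$. By (6), class III contains class I with gradient bound $G'$ and $\mu=G'/R$, for which $\kappa=G/G'$. Class IV contains class II with gradient bound $G'$ and $\mu=G'^2/(2\Delta)$, for which $\kappa=(G/G')^2$. Apply the previous case. ∎

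Taking $p>tol/tol'$ rules out $\mathbb E\|\nabla F(\hat\xi)\|^2\le tol$. Thus Theorems 1 and 2 prove (3) over problems with $V_*\le V$, with $V$ in place of $V_*$ and with universal constants. In classes I–III, $T=o(1/tol)$. For $V>0$, the minimax cost in these classes is therefore
$$(1+o(1))\,V/tol\qquad\text{as }tol\to0.$$
Since Theorem 2 covers every query point, it also shows that the expected cost in Corollary 2 has optimal order.

**Remark 1** (Dependence on the confidence level). For $0<\nu\le V$, the first term of Corollary 3 has optimal order. Theorem 2 supplies $V/tol$. For the other part, take the Gaussian problem above in dimension one, with variance $\nu$ and $a=\pm2\sqrt{tol}$. A successful output identifies the sign of $a$. The two laws of $n$ samples have Kullback–Leibler divergence $8n\,tol/\nu$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-8n\,tol/\nu)$, so $n\ge\nu\log(1/(4\delta))/(8\,tol)$.

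## 5 Conclusion

Under the noise model of [3], the optimal cost is the sum of a mean estimation term $V_*/tol$ and an optimization term $\sigma^2T$, up to universal constants. For convex PL objectives, the condition number appears only as $\sqrt\kappa$ in front of a logarithm. The upper bounds need the noise condition only relative to one minimizer.

Our methods use $L$, $\sigma$, and the parameters of the class, and we have not optimized their numerical constants. We do not claim that the exponent of $\varepsilon$ in Theorem 1 or the squared logarithm in Corollary 3 is optimal. The lower bounds require high dimension. Adapting to unknown $\mu$ and $\sigma$ is a natural next question.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

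[3] A. Carlon, L. Espath, R. Holdorf, R. Tempone. Multi-iteration stochastic optimizers. arXiv:2011.01718.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I, II. Math. Program. 184 (2020) and 185 (2021).

[5] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[6] R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[7] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23 (2013).

[8] L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

[9] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

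[10] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016. arXiv:1608.04636.

[11] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[12] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program. 171 (2018).

[13] S. Lee, D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.

[14] C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022. arXiv:2008.12690.

[15] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist. 47 (2019).

[16] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[17] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.

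[18] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[20] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.

## Appendix A. Construction of the hard functions

We prove Lemma 3. The convex chain modifies Nesterov's [16], with flat regions as in [19] and a rescaled first coordinate. The PL chain uses the gates of [4] and the geometric weights of Yue, Fang, and Lin [20]. Ou and Wang [17] also use a geometrically weighted robust chain, with the same idea of bounding the tail by the first unsolved coordinate.

### A.1 The cutoff

In both cases below, $h$ has a universal smoothness constant and $\|\nabla h(0)\|\le1$. Take $R_0\ge1$ with $R_0^2\ge|h(0)|$. On the ball of radius $2R_0$, we then have $|h|\le CR_0^2$ and $\|\nabla h\|\le CR_0$. The first two derivatives of $\chi(\|x\|/R_0)$ are $O(R_0^{-1})$ and $O(R_0^{-2})$. By the product rule,
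$$\hat h(x)=\chi(\|x\|/R_0)\,h(U^\top x)$$
is $C_1$-smooth for a universal $C_1\ge1$.

The penalty $\Pi(x)=2C_1(\|x\|-R_0/2)_+^2$ is convex and $4C_1$-smooth. Its Hessian is at least $\frac43C_1I$ when $\|x\|>3R_0/4$.

### A.2 The convex case

Put $a=(K+1)^{-1/2}$, $\mu_0=1/(K(K+1))$, and $\psi(s)=\frac12(|s|-2\omega)_+^2$. Define
$$h(z)=-z_1+\psi(az_1-z_2)+\sum_{i=2}^{D-1}\psi(z_i-z_{i+1}),\qquad H_U=\hat h+\Pi+\frac{\mu_0}2\|\cdot\|^2.$$
Then $h$ is a convex, $4$-smooth $\omega$-chain with $\nabla h(0)=-\mathbf e_1$. The function $\hat h+\Pi$ is locally convex on $\{\|x\|<R_0\}$ and on $\{\|x\|>3R_0/4\}$, so it is convex. This proves (a) and (b).

Let $Q$ be the Hessian of $h+\frac{\mu_0}2\|\cdot\|^2$ when $\omega=0$. Since $|\psi'(s)-s|\le2\omega$,
$$\|\nabla h(z)+\mu_0z-(Qz-\mathbf e_1)\|\le4\omega\sqrt D.$$
Let $q=1+1/K$, and define $v_1=1$ and $v_i=aq^{i-1}$ for $2\le i\le D$. Then
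$$(Qv)_1=\mu_0-a^2/K=0,\qquad(Qv)_i=aq^{i-2}\big(\mu_0q-(q-1)^2\big)=0\quad(2\le i<D).$$
Consequently, $\langle v,Qz-\mathbf e_1\rangle=(Qv)_Dz_D-1$. Also,
$$\|v\|^2\le1+\frac{a^2q^{2D}}{q^2-1}\le2\exp(2D/K).$$
For $\omega$ small enough in terms of $K$ and $D$, the Cauchy–Schwarz inequality therefore gives
$$\|\nabla h(z)+\mu_0z\|\ge\tfrac12\exp(-D/K)\qquad\text{whenever }|z_D|<\omega.$$
If $\|x\|\le R_0/2$ and $z=U^\top x$, the vector on the left is $U^\top\nabla H_U(x)$. If $\|x\|>R_0/2$, strong convexity gives $\|\nabla H_U(x)\|\ge\mu_0R_0/2-1$, which is at least $1$ once $R_0\ge4/\mu_0$. This proves (c).

### A.3 The PL case

Let $\Psi$ be a fixed smooth nondecreasing function equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\Gamma(w)=(1+\sin(\pi w/2))/2$ on $[-1,1]$, extended by $0$ to the left and by $1$ to the right. Put $P(w)=(-\frac14-w)_+^2$. We use the following two facts:
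$$\Gamma'(w)^2\ge1-\Gamma(w)\quad(w\ge\tfrac12),\qquad\Gamma'(w)+|P'(w)|\ge\tfrac12\quad(w\le\tfrac12).\tag{15}$$
The first follows from $\Gamma'^2=\frac{\pi^2}4\Gamma(1-\Gamma)$. For the second, $\Gamma'\ge\frac12$ on $[-\frac12,\frac12]$, and $|P'|\ge\frac12$ to the left of that interval.

Set $s_i=\exp(-(i-1)/K)$, $w_i=z_i/s_i$, and $w_0=1$. Note that $\sum_{i\ge j}s_i^2\le Ks_j^2$. Define
$$h(z)=\sum_{i=1}^Ds_i^2\big[1-\Psi(w_{i-1})\Gamma(w_i)+P(w_i)\big],\qquad H_U=\hat h+\Pi,$$
with $R_0\ge4\sqrt K$.

The function $h$ is a nonnegative $\omega$-chain for $\omega=s_D/4$, and $\|\nabla h(0)\|=\pi/4$. Its Hessian is almost everywhere tridiagonal with universally bounded entries. Moreover, $H_U\ge0$, and $H_U$ vanishes at $\sum_is_iu_i$. This proves (a).

Every contribution to $\partial_ih$ is nonpositive, so
$$-\partial_ih\ge s_i\big[\Psi(w_{i-1})\Gamma'(w_i)+|P'(w_i)|\big]\ge0.\tag{16}$$
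Let $j$ be the first index with $w_j<\frac12$, or $D+1$ if there is none. By (15) and (16), the $i$th term of $h$ is at most $(\partial_ih)^2$ for $i<j$. For $i\ge j$, it is at most $s_i^2+(\partial_ih)^2$, because $P=P'^2/4$. If $j\le D$, we also have $|\partial_jh|\ge s_j/2$. Therefore
$$h\le(1+4K)\|\nabla h\|^2\le5K\|\nabla h\|^2,\qquad\|\nabla h(z)\|\ge s_D/2\ \text{ if }|z_D|<\omega.\tag{17}$$
Finally, $\partial_ih\le0$ everywhere and $\partial_ih=0$ when $z_i\ge s_i$. Hence
$$\langle\nabla h(z),z\rangle\ge-\sum_is_i|\partial_ih|\ge-\sqrt K\,\|\nabla h(z)\|.\tag{18}$$

Write $z=U^\top x$ and $\alpha=4C_1(\|x\|-R_0/2)_+$. Then $\Pi=\alpha^2/(8C_1)$, and $\nabla\Pi$ is the outward radial vector of length $\alpha$.

Suppose $\|x\|\le R_0$. If $\alpha>0$, then $\|x\|\ge2\sqrt K$, so (18) gives
$$\|\nabla H_U\|^2\ge\|\nabla h\|^2+\alpha^2-\alpha\|\nabla h\|\ge\tfrac12\big(\|\nabla h\|^2+\alpha^2\big).$$
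The same bound is immediate if $\alpha=0$. With (17), it yields $H_U\le10K\|\nabla H_U\|^2$ and the bound in (c).

Suppose $\|x\|>R_0$. Then $\alpha\ge2C_1R_0$. Since $\hat h$ is $C_1$-smooth and vanishes outside the ball of radius $2R_0$,
$$\|\nabla\hat h(x)\|\le C_1R_0\le\alpha/2,\qquad\hat h(x)\le C_1R_0^2/2\le\alpha^2/(8C_1).$$
Thus $\|\nabla H_U\|\ge\alpha/2\ge1$ and $H_U\le\alpha^2/4\le\|\nabla H_U\|^2$. Together, the two regions give (b) and (c). ∎
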